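# Optimization of Utility-based Shortfall Risk: A Short Proof of the Non-asymptotic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic gradient (SG) algorithm of Gupte, Prashanth and Bhat for minimizing utility-based shortfall risk (UBSR), and give a short, self-contained proof of its $\mathcal O(1/n)$ mean-squared error bound. First, we center the gradient estimator at the true gradient, which leaves one zero-mean average and one plug-in error. Next, we show that a linearly weighted distance to the minimizer telescopes along every sample path. Minkowski's inequality then yields a single bound for all batch sizes, with smaller leading constants than the original ones. Finally, we show by example that the transient terms in the original statement need a correction, which our bound supplies.

## I. INTRODUCTION

The UBSR of a financial position is the least amount of cash that brings its expected loss below a threshold [3]. Its gradient with respect to a decision parameter is a ratio of expectations that involve the unknown risk. The natural gradient estimator is therefore biased.

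Gupte, Prashanth and Bhat [1] analyze projected SG with this estimator, step sizes $c/k$ and batch sizes $m_k$. For a $\mu$-strongly convex objective and $1\le\mu c\le3$, their convergence theorem [1, Section V-D] bounds $\mathbb E\|\theta_n-\theta^*\|^2$ by

$$\frac{512c^2\hat D_1^2}{n+1}+\frac{450\,\mathbb E\|\theta_0-\theta^*\|^2+64c^2\hat D_2(1+\log n)}{(n+1)^2}\qquad\text{if }m_k=k,\tag{1}$$

$$\frac{64c^2\hat D_1^2}{m}+\frac{450\,\mathbb E\|\theta_0-\theta^*\|^2+64c^2\hat D_2}{(n+1)m}\qquad\text{if }m_k=m.\tag{2}$$

The constants $\hat D_1,\hat D_2$ are recalled in Section IV-B. We reprove this theorem, together with the gradient formula on which it rests. Our contributions are the following.

1. We prove both bounds with $512$ and $64$ in the leading terms lowered to $32$ and $8$, and with the second terms replaced by an explicit $C/(n+1)^2$. The condition $\mu c\le3$ is not needed, and the minimizer may lie on the boundary.
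2. We show that a correction is unavoidable. Bound (2) can fail for large $m$, whatever the constants, and the order $n^{-2}$ of our replacement is optimal.
3. We prove (1) exactly as printed under a normalization of the constants that can always be arranged. Without any normalization, (1) can fail.

Table I lists the steps that become simpler. No result of [1] is used in the proofs.

**Table I. The two proofs.**

| Step | In [1] | Here |
|---|---|---|
| Risk estimate | Wasserstein stability and convergence rates for empirical measures | Variance of a sample mean |
| Gradient estimate and smoothness | Separate perturbations of numerator and denominator | One centering identity, (5) |
| Iteration | Averaged Hessians and three cases of matrix-product bounds | One telescoping inequality, (12) |
| Expectation | Double sum of conditional cross terms | Minkowski's inequality |

*Related work.* Hu and Zhang [4] obtained the derivative formula and a ratio estimator for a scalar parameter, and Hegde et al. [5] gave non-asymptotic bounds in that setting. The authors of [1] later extended their work in [2]. That paper reports $\mathcal O(1/m)$ mean-squared errors for both estimators and the $\mathcal O(1/n)$ rate. It already bounds the risk estimation error under a variance assumption, so we claim novelty neither for Lemma 1 nor for the rates. Table I and our counterexamples concern [1]; we have not checked the optimization proofs of [2].

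Our tools have the following precedents. (i) Centering is the usual device for ratio estimators and self-normalized importance sampling. (ii) Schmidt, Le Roux and Bach [6, Proposition 3] bound the distance to the minimizer by a weighted sum of arbitrary gradient errors, for a constant step size. The proof in [1] also begins with a pathwise recursion. (iii) The factor $1-2\alpha\mu+\alpha^2L^2$ and the separate treatment of early steps are standard, cf. [5], [7]. (iv) Linear weights are used to telescope SG recursions in [8]. Our contribution is to combine these into a short, complete proof.

Section II fixes notation. Sections III and IV state the results on estimation and optimization, Section V gives the counterexamples, and Section VI concludes. The proofs are in the appendices.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_{L^2}\triangleq(\mathbb E\|Y\|^2)^{1/2}$. The set $\Theta\subset\mathbb R^d$ is compact and convex, with more than one point. The Euclidean projection $\Pi_\Theta$ onto it is non-expansive.

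Given a loss function $l:\mathbb R\to\mathbb R$ and a threshold $\lambda\in\mathbb R$, the UBSR of a random variable $X$ is

$$SR(X)\triangleq\inf\{t\in\mathbb R:\mathbb E[l(-X-t)]\le\lambda\}.$$

**Assumption 1.** The function $l$ is differentiable, $0<b\le l'\le L_1$, and $l'$ is $L_2$-Lipschitz.

For integrable $X$, the function $t\mapsto\mathbb E[l(-X-t)]-\lambda$ is then continuous and decreases at rate at least $b$. Its unique zero is $SR(X)$.

## III. UBSR ESTIMATION

Let $X_1,\dots,X_m$ be independent copies of $X$, and let $t_m$ be the zero of

$$\hat g(t)\triangleq\frac1m\sum_{j=1}^m l(-X_j-t)-\lambda.$$

Fix $d_1\ge0$. Let $\hat t$ be any measurable function of the sample with $|\hat t-t_m|\le d_1/\sqrt m$, such as the bisection estimate of [1].

**Lemma 1 (UBSR estimation bound).** *If Assumption 1 holds and $\|X\|_{L^2}\le T$, then*

$$\|\hat t-SR(X)\|_{L^2}\le\frac{d_1+L_1T/b}{\sqrt m}.\tag{3}$$

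## IV. UBSR OPTIMIZATION

Let $F$ be measurable, let $\xi$ be a random variable, and write $F_\theta\triangleq F(\theta,\xi)$. The goal is to minimize $h(\theta)\triangleq SR(F_\theta)$ over $\Theta$.

**Assumption 2.** Almost surely, $\theta\mapsto F_\theta$ is continuously differentiable. For all $\theta,\theta'\in\Theta$,

$$\|F_\theta\|_{L^2}\le T,\qquad\|\nabla F_\theta\|_{L^2}\le M,\qquad\mathbb E\|\nabla F_{\theta'}-\nabla F_\theta\|\le L_5\|\theta'-\theta\|.$$

The constants keep the names they have in [1]. We also set

$$g(t,\theta)\triangleq\mathbb E[l(-F_\theta-t)]-\lambda,\qquad W_\theta\triangleq l'(-F_\theta-h(\theta)),\qquad V_\theta\triangleq-\nabla F_\theta.$$

### A. UBSR gradient expression

The gradient formula needs less than Assumptions 1 and 2. We state it in a general form, so as to cover the gradient theorem of [1, Section V-B] as well.

**Theorem 1 (Gradient of UBSR).** *Let $l$ and, almost surely, $\theta\mapsto F_\theta$ be continuously differentiable. Suppose that:*

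- *$g$ is finite, and each $g(\cdot,\theta)$ takes both a nonnegative and a nonpositive value;*
- *$\mathbb E[l'(-F_\theta-t)]>0$ for all $(t,\theta)$;*
- *the vectors $l'(-F_\theta-t)\,(1,V_\theta)$ are uniformly integrable for $\theta\in\Theta$ and $t$ in any bounded set.*

*Then $h$ is continuously differentiable, and*

$$\nabla h(\theta)=\frac{\mathbb E[W_\theta V_\theta]}{\mathbb E[W_\theta]}.\tag{4}$$

The statement in [1] omits an integrability condition involving $V_\theta$. Example 3 shows that one is needed.

Assumptions 1 and 2 imply the hypotheses of Theorem 1, because a family bounded in $L^2$ is uniformly integrable. They also give $\|\nabla h\|\le G\triangleq L_1M/b$ and $M\le G$. The centered vector $U_\theta\triangleq V_\theta-\nabla h(\theta)$ therefore satisfies

$$\mathbb E[W_\theta U_\theta]=0,\qquad\|U_\theta\|_{L^2}\le2G.\tag{5}$$

The next two lemmas both follow from (5).

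**Lemma 2 (Smoothness).** *Under Assumptions 1 and 2, $\nabla h$ is Lipschitz with constant $L\triangleq(L_1L_5+4G^2L_2)/b$.*

### B. UBSR gradient estimation

Draw two independent batches $(\hat Z_j)_{j\le m}$ and $(Z_j)_{j\le m}$ of independent copies of $\xi$. Compute $\hat t$ from the values $F(\theta,\hat Z_j)$ as in Section III, and set

$$J^m_\theta\triangleq-\frac{\sum_{j=1}^m\hat W_j\nabla F(\theta,Z_j)}{\sum_{j=1}^m\hat W_j},\qquad\hat W_j\triangleq l'(-F(\theta,Z_j)-\hat t).$$

This is the estimator of [1], with the minus sign required by (4) restored.

**Assumption 3.** For every $\theta\in\Theta$, each coordinate of $W_\theta V_\theta$ has variance at most $\sigma_1^2$, and $W_\theta$ has variance at most $\sigma_2^2$.

**Lemma 3 (Gradient estimation bound).** *Under Assumptions 1–3, for every $\theta\in\Theta$,*

$$\|J^m_\theta-\nabla h(\theta)\|_{L^2}\le\frac D{\sqrt m},\qquad D\triangleq\frac{\sigma_1\sqrt d+G\sigma_2+2GL_2(d_1+L_1T/b)}{b}.$$

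In this notation, the constants in (1) and (2) are

$$\hat D_1=\frac{(L_1/b)\sigma_1\sqrt d+G\sigma_2+2GL_2(d_1+48L_1T/b)}{b},$$

$$\hat D_2=\frac{4(L_1/b)^2d\sigma_1^2+4G^2\sigma_2^2+8G^2L_2^2(d_1^2+108L_1^2T^2/b^2)}{b^2}.$$

A termwise comparison shows that $D\le\hat D_1$.

### C. SG algorithm for UBSR optimization

The algorithm starts from a possibly random $\theta_0\in\Theta$ and iterates

$$\theta_k=\Pi_\Theta\Big(\theta_{k-1}-\frac ckJ^k\Big).\tag{6}$$

Here $J^k=J^{m_k}_{\theta_{k-1}}$ is computed from fresh batches, independent of the past.

**Assumption 4.** The function $h$ is $\mu$-strongly convex on $\Theta$, with $\mu>0$.

Let $\theta^*$ be the minimizer of $h$, take $c\ge1/\mu$, and put

$$K\triangleq c^2L^2,\qquad R\triangleq\max_{\theta\in\Theta}\|\theta-\theta^*\|.$$

Since $L\ge\mu$, we have $K\ge1$. Also $R\le G/\mu$, because $\mu\|\theta-\theta^*\|^2\le\langle\nabla h(\theta),\theta-\theta^*\rangle$.

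**Lemma 4 (Pathwise bound).** *Let $h$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\mu c\ge1$. For arbitrary vectors $J^k$ in (6), set $\varepsilon_k\triangleq\|J^k-\nabla h(\theta_{k-1})\|$. Then, for all $n\ge0$,*

$$(n+K)\|\theta_n-\theta^*\|\le2KR+2c\sum_{k=1}^n\varepsilon_k.$$

Taking $L^2$ norms gives the main theorem.

**Theorem 2 (Convergence of SG).** *Suppose Assumptions 1–4 hold and $\mu c\ge1$. For any deterministic batch sizes and all $n\ge1$,*

$$\|\theta_n-\theta^*\|_{L^2}\le\frac2{n+1}\Big(KR+cD\sum_{k=1}^n\frac1{\sqrt{m_k}}\Big).\tag{7}$$

*In particular,*

$$\mathbb E\|\theta_n-\theta^*\|^2\le\frac{32c^2\hat D_1^2}{n+1}+\frac{8K^2R^2}{(n+1)^2}\qquad\text{if }m_k=k,\tag{8}$$

$$\mathbb E\|\theta_n-\theta^*\|^2\le\frac{8c^2\hat D_1^2}{m}+\frac{8K^2R^2}{(n+1)^2}\qquad\text{if }m_k=m.\tag{9}$$

**Remark 1.** Assumptions 1–4 ask no more than the proof in [1] uses. Three points about the hypotheses there deserve mention.

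- Lipschitz continuity of $l'$ is not listed in that theorem, but its proof uses it and $L_2$ appears in (1) and (2).
- The moment condition on $\nabla F$ is stated for an unspecified exponent $p$, and the proof invokes it with both $p=1$ and $p=2$. The case $p=2$ suffices here.
- The family $\{l(-F_\theta-t):t\in\mathbb R\}$ is required to be uniformly integrable, which is impossible when $l'\ge b$. We read this as integrability for each $t$, as in [2].

Theorem 2 measures the transient by $R$. The next result, which is not needed for Theorem 2, recovers the literal bound (1) and the dependence on the actual initial error.

**Proposition 1.** *Under the hypotheses of Theorem 2, the following hold for all $n\ge1$.*

*(a) If $m_k=k$ and $\sigma_2+96L_2T\ge b/7$, then $\mathbb E\|\theta_n-\theta^*\|^2\le512c^2\hat D_1^2/(n+1)$. Hence (1) holds as printed.*

*(b) For any deterministic batch sizes,*

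$$\|\theta_n-\theta^*\|_{L^2}\le\frac{e^{\pi cL}}{n+1}\Big(\|\theta_0-\theta^*\|_{L^2}+2cD\sum_{k=1}^n\frac1{\sqrt{m_k}}\Big).$$

The condition in (a) excludes no problem instance, since $\sigma_2$, $L_2$ and $T$ are only upper bounds. For example, $\sigma_2=L_1$ is always admissible.

## V. EXAMPLES

In the first two examples, take $l(x)=x$, $\lambda=0$, $F_\theta=-f(\theta)$ and $c=\mu=1$. Then $h=f$ and $J^k=\nabla f(\theta_{k-1})$ for every batch size. Assumptions 1–4 hold with $b=L_1=1$ and arbitrarily small positive $L_2,\sigma_1,\sigma_2$.

**Example 1 (The transient in (2)).** Let $\Theta=[-1,1]$, $f(\theta)=\theta^2/2+\theta^4/4$ and $\theta_0=1/2$. Then $\theta^*=0$ and $\theta_1=-1/8$. The numbers $u_k=-k\theta_k$ satisfy $u_{k+1}=u_k-u_k^3/k^3$ for $k\ge1$, so they stay in $(0,1/8]$ and the projection is inactive. Moreover,

$$u_n\ge\frac18-\frac1{512}\sum_{k\ge1}k^{-3}>\frac19.$$

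Thus $|\theta_n-\theta^*|^2>1/(81n^2)$ for every $m$, whereas (2) tends to zero as $m\to\infty$. So (2) fails, and the order $n^{-2}$ in (9) cannot be improved.

**Example 2 (The transient in (1)).** Let $\Theta=[-1,1]^2$, $f(x,y)=x^2/2+50y^2$ and $\theta_0=(0,0.01)$. Then $\theta_1=(0,-0.99)$, and the squared error is $0.9801$. At $n=1$, expression (1) tends to $0.01125$ as $L_2,\sigma_1,\sigma_2\to0$. Hence the condition in Proposition 1(a) cannot simply be dropped.

Both bounds also fail with the estimator's sign as printed in [1], since the iterates in these examples then move to the boundary and stay there.

**Example 3 (Integrability in Theorem 1).** Let $l=\arctan$, $\lambda=0$, $\Theta=[-1,1]$ and $F_\theta=\theta\xi$, where $\xi\ge0$ and $\mathbb E\xi=\infty$. Both $l$ and $l'$ are bounded, $l'>0$, and $h(0)=0$. For any $C>0$, Fatou's lemma gives

$$g(-C\theta,\theta)/\theta=\mathbb E[\arctan(\theta(C-\xi))]/\theta\to-\infty\qquad\text{as }\theta\downarrow0.$$

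Hence $h(\theta)<-C\theta$ for all small $\theta>0$, and $h$ is not differentiable at $0$.

## VI. CONCLUSIONS

The convergence rate of SG for UBSR follows from a centering identity and a deterministic telescoping inequality. The argument treats all batch sizes at once and corrects the transient terms in [1]. We have not treated non-Lipschitz losses, which [1] discusses in a remark. Lemma 4 applies to them whenever the objective is smooth and strongly convex.

## REFERENCES

[1] S. Gupte, Prashanth L. A., and S. P. Bhat, "Optimization of utility-based shortfall risk: A non-asymptotic viewpoint," arXiv:2310.18743.

[2] S. Gupte, Prashanth L. A., and S. P. Bhat, "Gradient-based stochastic optimization of utility-based shortfall risk," arXiv:2506.01101, version of June 2026.

[3] H. Föllmer and A. Schied, "Convex measures of risk and trading constraints," *Finance and Stochastics*, vol. 6, 2002.

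[4] Z. Hu and D. Zhang, "Utility-based shortfall risk: Efficient computations via Monte Carlo," *Naval Research Logistics*, vol. 65, 2018.

[5] V. Hegde, A. S. Menon, Prashanth L. A., and K. Jagannathan, "Online estimation and optimization of utility-based shortfall risk," arXiv:2111.08805.

[6] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," arXiv:1109.2415.

[7] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *Advances in Neural Information Processing Systems*, 2011.

[8] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002.

## APPENDIX I. PROOF FOR SECTION III

### A. Proof of Lemma 1

Let $t^*=SR(X)$. Since $\hat g'\le-b$ and $\hat g(t_m)=0$, we have $b|t_m-t^*|\le|\hat g(t^*)|$. Now $\hat g(t^*)$ is an average of $m$ i.i.d. zero-mean variables, so

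$$m\,\mathbb E[\hat g(t^*)^2]=\operatorname{Var}\big(l(-X-t^*)\big)\le\mathbb E\big[(l(-X-t^*)-l(-t^*))^2\big]\le L_1^2T^2.$$

Adding the tolerance $d_1/\sqrt m$ gives (3). ∎

## APPENDIX II. PROOFS FOR SECTION IV

### A. Proof of Theorem 1

We use the classical implicit function argument, in a form valid on the boundary of $\Theta$. Set

$$A(t,\theta)=\mathbb E[l'(-F_\theta-t)V_\theta],\qquad B(t,\theta)=\mathbb E[l'(-F_\theta-t)]>0.$$

Both are continuous, because almost sure convergence and uniform integrability imply convergence of expectations. The fundamental theorem of calculus and Fubini's theorem give

$$g(t',\theta')-g(t,\theta)=\langle\bar A,\theta'-\theta\rangle-\bar B\,(t'-t),\tag{10}$$

where the bars denote averages over the segment from $(t,\theta)$ to $(t',\theta')$.

Thus $g$ is continuous and strictly decreasing in $t$, and $h(\theta)$ is the unique zero of $g(\cdot,\theta)$. For any $\eta>0$, we have $g(h(\theta)-\eta,\theta')>0>g(h(\theta)+\eta,\theta')$ for all $\theta'$ near $\theta$. Hence $h$ is continuous.

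Taking $t=h(\theta)$ and $t'=h(\theta')$ in (10) yields $h(\theta')-h(\theta)=\langle\bar A/\bar B,\theta'-\theta\rangle$. As $\theta'\to\theta$, the ratio $\bar A/\bar B$ tends to $(A/B)(h(\theta),\theta)$. This is the right side of (4), and it is continuous in $\theta$. ∎

### B. Proof of Lemma 2

Let $\Delta=\|\theta'-\theta\|$. Integrating gradients along the segment gives $\|F_{\theta'}-F_\theta\|_{L^2}\le M\Delta$ and $|h(\theta')-h(\theta)|\le G\Delta$. Hence $\|W_{\theta'}-W_\theta\|_{L^2}\le2GL_2\Delta$. By (5) at $\theta'$ and at $\theta$,

$$\mathbb E[W_{\theta'}]\big(\nabla h(\theta')-\nabla h(\theta)\big)=\mathbb E[W_{\theta'}(V_{\theta'}-V_\theta)]+\mathbb E[(W_{\theta'}-W_\theta)U_\theta].$$

The first term on the right has norm at most $L_1L_5\Delta$. By Cauchy–Schwarz, the second has norm at most $4G^2L_2\Delta$. Divide by $\mathbb E[W_{\theta'}]\ge b$. ∎

### C. Proof of Lemma 3

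Let $W_j,U_j$ be the values of $W_\theta,U_\theta$ at $\xi=Z_j$. Then $J^m_\theta-\nabla h(\theta)=\sum_j\hat W_jU_j\big/\sum_j\hat W_j$. Since $\hat W_j\ge b$ and $|\hat W_j-W_j|\le L_2|\hat t-h(\theta)|$,

$$b\,\|J^m_\theta-\nabla h(\theta)\|\le\Big\|\frac1m\sum_jW_jU_j\Big\|+L_2|\hat t-h(\theta)|\cdot\frac1m\sum_j\|U_j\|.$$

By (5), the first term averages i.i.d. copies of the zero-mean vector

$$W_\theta U_\theta=\big(W_\theta V_\theta-\mathbb E[W_\theta V_\theta]\big)-\big(W_\theta-\mathbb E[W_\theta]\big)\nabla h(\theta).$$

The $L^2$ norm of that term is therefore at most $(\sigma_1\sqrt d+G\sigma_2)/\sqrt m$.

The two random factors in the second term come from independent batches. By (3) and (5), the $L^2$ norm of that term is at most $2GL_2(d_1+L_1T/b)/\sqrt m$. ∎

### D. Proof of Lemma 4

Write $r_k=\|\theta_k-\theta^*\|$ and $v_k=\nabla h(\theta_{k-1})-\nabla h(\theta^*)$. First-order optimality says that $\theta^*=\Pi_\Theta(\theta^*-\frac ck\nabla h(\theta^*))$, so non-expansiveness gives

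$$r_k\le\Big\|\theta_{k-1}-\theta^*-\frac ckv_k\Big\|+\frac{c\,\varepsilon_k}k.$$

Strong convexity and $\mu c\ge1$ give $c\langle v_k,\theta_{k-1}-\theta^*\rangle\ge r_{k-1}^2$. Expanding the square of the norm, we obtain

$$r_k\le\sqrt{\Big(1-\frac2k\Big)r_{k-1}^2+\frac{c^2\|v_k\|^2}{k^2}}+\frac{c\,\varepsilon_k}k.\tag{11}$$

Here $c^2\|v_k\|^2\le Kr_{k-1}^2$. For $k>K$ we have $k+K\le2k$, and therefore

$$1-\frac2k+\frac K{k^2}\le1-\frac2k+\frac{2K}{k(k+K)}=1-\frac2{k+K}\le\Big(1-\frac1{k+K}\Big)^2.$$

Multiplying (11) by $k+K$ now gives

$$(k+K)\,r_k\le(k-1+K)\,r_{k-1}+2c\,\varepsilon_k\qquad(k>K).\tag{12}$$

For $0\le k\le K$ we simply have $(k+K)r_k\le2KR$. The lemma follows by summing (12). ∎

### E. Proof of Theorem 2

Lemma 2 allows us to apply Lemma 4. The batches at step $k$ are independent of $\theta_{k-1}$, so Lemma 3 gives $\|\varepsilon_k\|_{L^2}\le D/\sqrt{m_k}$. Minkowski's inequality and $K\ge1$ yield (7).

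The sum in (7) is at most $2\sqrt n$ when $m_k=k$, and equals $n/\sqrt m$ when $m_k=m$. Squaring, with $(x+y)^2\le2x^2+2y^2$ and $D\le\hat D_1$, gives (8) and (9). ∎

### F. Proof of Proposition 1

*(a)* Using $\|v_k\|\le2G$ and $k(k-2)\le(k-1)^2$ in (11), we get

$$kr_k\le\sqrt{(k-1)^2r_{k-1}^2+4c^2G^2}+c\,\varepsilon_k\qquad(k\ge1).$$

Induction and the triangle inequality in $\mathbb R^2$ give $nr_n\le2cG\sqrt n+c\sum_{k\le n}\varepsilon_k$. For $m_k=k$, Minkowski's inequality then yields

$$\mathbb E[r_n^2]\le\frac{4c^2(G+D)^2}n\le\frac{8c^2(G+D)^2}{n+1}.$$

Finally, $\hat D_1\ge G(\sigma_2+96L_2T)/b\ge G/7$, so $G+D\le8\hat D_1$.

*(b)* For $k\ge1$,

$$(k+1)^2\Big(1-\frac2k+\frac K{k^2}\Big)\le\frac{(k^2-1)^2}{k^2}+4K\le k^2+4K.$$

Hence (11) gives $(k+1)r_k\le(1+4K/k^2)^{1/2}\,kr_{k-1}+2c\,\varepsilon_k$. These factors are at least one, and

$$\sum_{k\ge1}\frac12\log\Big(1+\frac{4K}{k^2}\Big)\le\frac12\int_0^\infty\log\Big(1+\frac{4K}{x^2}\Big)dx=\pi cL.$$

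Thus $(n+1)r_n\le e^{\pi cL}\big(r_0+2c\sum_{k\le n}\varepsilon_k\big)$. Taking $L^2$ norms completes the proof. ∎
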